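# A Direct Analysis of Sequential PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bound of Schuurmans and Greiner on the expected number of training examples used by their sequential pac-learning procedure. The proof covers the same procedure and yields the same constants. The idea is to fix a time $t$ and follow a single hypothesis, the one that was newest after a fixed fraction of the first $t$ examples. If the procedure is still running, this hypothesis has made many mistakes, and a counting argument shows this to be unlikely. No uniform convergence theorem, intermediate stopping time, or form of Wald's identity is needed. The argument also gives an exponential tail bound on the sample size.

## 1 Introduction

This paper concerns learners that decide for themselves when they have seen enough data. Such a learner reads labelled examples in sequence and halts once it can vouch for some hypothesis. Its sample size is therefore random, and the basic question is how large it is on average.

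**Motivation:** Schuurmans and Greiner [1995a] introduced a learner of this kind, Procedure S. In their experiments it needed far less data than the fixed-sample-size bounds prescribe. Their main theorem supplies the accompanying worst case guarantee: the expected sample size of S scales like those bounds. The procedure takes only a few lines to state, and our aim is an analysis of comparable simplicity.

### 1.1 Pac-learning theory

**Problem:** We use the model of Valiant [1984]. Objects $x_1,x_2,\ldots$ are drawn independently from an unknown distribution $P_X$. They are labelled by an unknown member $c$ of a known class $C$ of $\{0,1\}$-valued concepts. The *error* of $h$ is $P_X\{h(x)\ne c(x)\}$. Given $\epsilon,\delta\in(0,1)$, a pac-learner must achieve error at most $\epsilon$ with probability at least $1-\delta$. A *consistent hypothesizer* $H$ maps each finite training sequence to a member of $C$ that labels it correctly.

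**Results:** The difficulty of the problem is governed by $d=\mathrm{VC}(C)$, the largest number of objects on which $C$ realizes every labelling. Blumer *et al.* [1989] showed that $O(\frac1\epsilon(d\ln\frac1\epsilon+\ln\frac1\delta))$ examples suffice for any consistent hypothesizer, and Shawe-Taylor *et al.* [1993] sharpened the constants. We use neither result. The only fact we take from this theory is combinatorial.[^1]

**Sauer's lemma** [Sauer, 1972] *A class of VC dimension $d$ induces at most $\Phi_d(n)=\sum_{j\le d}\binom nj$ labellings on any $n$ objects.*

### 1.2 Issue

The theorem on S is stated without proof in [Schuurmans and Greiner, 1995a], which refers to [Schuurmans and Greiner, 1995b] for an outline and to [Schuurmans, 1995] for details. That argument is the only earlier proof we know of.[^2] It divides a run of S at the random time when $H$ produces an accurate hypothesis. The first phase is bounded by integrating the tail estimate of Shawe-Taylor *et al.* The second is bounded by Wald's identity, with allowances for overshoot and for an acceptance threshold that is itself random. A complete account thus needs both a sharp uniform convergence theorem and an optional stopping argument.

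**Approach:** We never wait for an accurate hypothesis. Instead we bound the probability that S is still running at a *fixed* time by one application of Markov's inequality, and then sum over times.

Two ingredients are borrowed. The swapping argument in Lemma 1 descends from Vapnik and Chervonenkis [1971] and Blumer *et al.* [1989]. The exponential moment form we use appears in [Portier, 2026, §5.2], and related computations appear in [Catoni, 2004; Steinke and Zakynthinou, 2020]. Summing fixed-time bounds is also a familiar device in sequential testing, *e.g.*, [Hsu and Shekhar, 2026]. What we add is the observation that this one moment, taken at a suitable fraction of the elapsed time, controls the whole run of S.

## 2 Sequential pac-learning

Procedure S keeps every hypothesis that $H$ proposes and subjects each to a one-sided sequential probability ratio test [Wald, 1947]. Figure 1 gives the procedure with the test written out. For a constant $\kappa>1$, put

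$$a=\frac\epsilon\kappa,\qquad b=\ln\frac{1-a}{1-\epsilon},\qquad \delta_i=\frac{6\delta}{\pi^2i^2}.$$

> **Procedure S** $(C,\epsilon,\delta,H)$
>
> START a list with a hypothesis $h_1$ from $H$, with score $0$.
>
> FOR each successive training example:
>
> - ADD $b$ to the score of each listed hypothesis that labels it correctly, and subtract $\ln\kappa$ from the score of each that does not.
> - IF the newest hypothesis erred, append a hypothesis from $H$ that is consistent with all examples so far, with score $0$.
> - IF some $h_i$ has score at least $\ln(1/\delta_i)$, halt and return the first such $h_i$.

*Figure 1: The procedure of Schuurmans and Greiner. Hypotheses are numbered from 1 so that each has a level $\delta_i$.*

Let $T$ be the number of examples S observes. For the analysis, we let the list and the scores continue to evolve after time $T$. As usual, the predictions of $H$ are assumed jointly measurable in the training sequence and the test object.

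**Theorem 1** [Schuurmans and Greiner, 1995a] *Let $\epsilon,\delta\in(0,1)$ and $\kappa>1$, and let $H$ be a consistent hypothesizer for a class $C$ with $\mathrm{VC}(C)=d<\infty$. For every $c\in C$ and every $P_X$,*

$$ET\le\left(\frac{\kappa}{\kappa-1-\ln\kappa}\right)\frac1\epsilon\left([2.12\kappa d+3]\ln\frac{14\kappa}\epsilon+\ln\frac1\delta\right).$$

With the abbreviations

$$\mu=\epsilon-a-a\ln\kappa\in(0,1),\qquad \Lambda=\ln\frac{14}a,$$

the claim reads $\mu\,ET\le(2.12\kappa d+3)\Lambda+\ln\frac1\delta$.

## 3 Data-efficiency

**Counting:** We begin with the swapping argument.

**Lemma 1** *Let $h\in C$ be determined by the first $m$ examples and consistent with them, and let $p$ be its error. Then $E(1+p)^m\le\Phi_d(2m)$.*

*Proof.* Let $N$ count the mistakes of $h$ on $x_{m+1},\ldots,x_{2m}$. Conditioning on the first $m$ examples gives $E\,2^N=E(1+p)^m$.

For $\sigma\subseteq\{1,\ldots,m\}$, let $h_\sigma$ and $N_\sigma$ be the values of $h$ and $N$ after exchanging $x_j$ with $x_{m+j}$ for all $j\in\sigma$. Each $N_\sigma$ is distributed as $N$.

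Now fix the $2m$ objects, and let $A_\sigma=\{j\le 2m:h_\sigma(x_j)\ne c(x_j)\}$, in the original numbering. By Sauer's lemma, at most $\Phi_d(2m)$ different sets arise. By consistency, $\sigma$ places all of $A_\sigma$ in the second half, so $N_\sigma=|A_\sigma|$. For the same reason, the condition $A_\sigma=A$ determines $\sigma$ on $|A|$ distinct pairs, and so holds for at most $2^{m-|A|}$ choices of $\sigma$. Hence $2^{-m}\sum_\sigma2^{N_\sigma}\le\Phi_d(2m)$. Take expectations. ∎

**Halting:** The main step is a bound at a fixed time.

**Theorem 2** *In the setting of Theorem 1, let $W=1.82\kappa$ and $B=Wd\Lambda+\ln\frac{25}{a^2\delta}$. For every integer $t\ge1$,*

$$P(T>t)\le e^{(B-\mu t)/W}.$$

*Proof.* Put

$$\theta=\frac{\ln\kappa}{1.26\,\kappa}\in(0,1),\qquad m=\lceil\theta t\rceil\le t.$$

Let $h$ be the newest hypothesis after $m$ examples. It is consistent with them, its score at that time is nonnegative, and its index is at most $m+1$. Let $p$ be its error, and let $K$ count its mistakes on $x_{m+1},\ldots,x_t$.

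*(i) If $T>t$, then $K$ is large.* In this case $h$ is below its threshold at time $t$, so

$$(t-m)b-K(b+\ln\kappa)<\ln(1/\delta_{m+1}).\tag{1}$$

For $0<x<y$, convexity of $1/s$ gives $(y-x)/\ln\frac yx\le\frac{x+y}2$. Applying this to $(a,\epsilon)$ and to $(1-\epsilon,1-a)$, and adding, gives

$$\frac{\epsilon-a}{\ln\kappa}+\frac{\epsilon-a}b\le1.$$

Thus $\frac{\epsilon-a}b(b+\ln\kappa)\le\ln\kappa$ and $\frac{\epsilon-a}b\le1$. Multiplying (1) by $\frac{\epsilon-a}b$ therefore yields

$$(t-m)(\epsilon-a)-K\ln\kappa<\ln\frac{\pi^2(m+1)^2}{6\delta}\le am+\ln\frac7{a^2\delta},$$

where the last step uses $m+1\le\frac2ae^{am/2}$. That is,

$$K\ln\kappa>(\epsilon-a)t-\epsilon m-\ln\frac7{a^2\delta}.\tag{2}$$

*(ii) $K$ has a small exponential moment.* Given the first $m$ examples, $K$ is binomial with parameters $t-m$ and $p$. By concavity of $s^\theta$,

$$E\,2^{\theta K}=E(1-p+2^\theta p)^{t-m}\le E(1+p)^{\theta(t-m)}\le E(1+p)^m.$$

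Since $1.26<1.82\ln2$, we have $\kappa^{1/W}\le2^\theta$. Lemma 1 and the binomial theorem now give

$$E\,\kappa^{K/W}\le\Phi_d(2m)\le\Big(\frac{14}a\Big)^d\Big(1+\frac a{14}\Big)^{2m}\le e^{d\Lambda+am/7}.\tag{3}$$

*(iii) Markov's inequality.* From (2), (3), and $Wa/7=0.26\epsilon$,

$$P(T>t)\le\exp\left(\frac{Wd\Lambda+\ln\frac7{a^2\delta}+1.26\,\epsilon m-(\epsilon-a)t}{W}\right).$$

The choice of $m$ gives $1.26\,\epsilon m\le at\ln\kappa+1.26$. Since $7e^{1.26}<25$, the numerator is at most $B-\mu t$. ∎

**Averaging:** It remains to sum the tail and compare constants.

*Proof of Theorem 1.* By Theorem 2,

$$ET=\sum_{t\ge0}P(T>t)\le1+\int_0^\infty\min\{1,e^{(B-\mu s)/W}\}\,ds=1+\frac{B+W}\mu.\tag{4}$$

From $\ln x\le x-1$ we get $\Lambda=\ln168-\ln(12a)\ge6.1-12a$. Since $\kappa a<1$, this implies $W\le0.3\kappa\Lambda+3.6$. So for $d\ge1$,

$$\mu\,ET\le1+B+W\le2.12\kappa d\Lambda+4.6+\ln\frac{25}{a^2}+\ln\frac1\delta.$$

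The two middle terms total less than $3\Lambda$, because $25e^{4.6}<2500<14^3$.

If $d=0$, then $C=\{c\}$ and $h_1$ never errs, so $T=\lceil\ln(1/\delta_1)/b\rceil$. Since $b\ge\epsilon-a\ge\mu$, we get $\mu T\le1+\ln\frac{\pi^2}{6\delta}\le3\Lambda+\ln\frac1\delta$. ∎

**Explanations:** The choice of $m$ can be read off from step (iii). After rescaling, a hypothesis that never errs gains $\epsilon-a$ per example. Starting from time $m$ incurs three costs that are linear in $m$:

- $(\epsilon-a)m$ for the examples left unscored;
- $am$ for the higher threshold;
- $0.26\epsilon m$ for the number of labellings.

We choose $m$ so that their total, $1.26\epsilon m$, equals $at\ln\kappa$ up to rounding. The net gain per example is then $\mu$, whose reciprocal is the leading factor in Theorem 1.

## 4 Additional results

**Sharper bounds:** Inequality (4) is slightly stronger than Theorem 1 for $d\ge1$. Written out, it says

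$$ET\le1+\left(\frac{\kappa}{\kappa-1-\ln\kappa}\right)\frac1\epsilon\left(1.82\kappa\Big[d\ln\frac{14\kappa}\epsilon+1\Big]+2\ln\frac{5\kappa}\epsilon+\ln\frac1\delta\right).$$

Theorem 2 also controls individual runs. For any $\eta\in(0,1)$, S halts within $\lceil(B+W\ln\frac1\eta)/\mu\rceil$ examples with probability at least $1-\eta$.

**Range of applicability:** The proof never integrates a supremum over $C$, so it needs no regularity of the class beyond the measurability of $H$. The hypothesizer may depend on the order of the examples. It may also be randomized, since we can condition on its random seed.

## 5 Conclusion

**Research directions:** We tuned $\theta$ only to recover the published constants, and the resulting bound remains far above the sample sizes Schuurmans and Greiner observed. Our argument follows one hypothesis for each $t$, whereas S benefits from its entire list. It would be interesting to know whether using the whole list gives a substantially better worst case bound.

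**Contributions:** We have proved the expected sample size bound for Procedure S, at full strength, from Sauer's lemma, a count of swaps, and Markov's inequality. Splitting the data at a deterministic time removes the need to analyze learning and testing as separate phases, and yields an exponential tail bound along the way.

[^1]: For completeness, here is the usual induction. Delete the last object. The number of labellings equals the number of shortened labellings plus the number of these that extend in both ways. The latter family has VC dimension at most $d-1$, so the total is at most $\Phi_d(n-1)+\Phi_{d-1}(n-1)=\Phi_d(n)$. If $n=0$ or $d=0$, there is at most one labelling.

[^2]: Our summary of it is from memory and has not been checked against those two texts. Nothing in our proof depends on them.

## References

[Blumer, *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *JACM*, 36:929–965, 1989.

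[Catoni, 2004] O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

[Hsu and Shekhar, 2026] C.-Y. Hsu and S. Shekhar. Classifier-based nonparametric sequential hypothesis testing. arXiv:2603.20135, 2026.

[Portier, 2026] F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

[Sauer, 1972] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13:145–147, 1972.

[Schuurmans, 1995] D. Schuurmans. *Effective Classification Learning*. PhD thesis, University of Toronto, 1995.

[Schuurmans and Greiner, 1995a] D. Schuurmans and R. Greiner. Practical PAC learning. In *IJCAI-95*, 1995.

[Schuurmans and Greiner, 1995b] D. Schuurmans and R. Greiner. Sequential PAC learning. In *COLT-95*, pages 377–384, 1995.

[Shawe-Taylor, *et al.*, 1993] J. Shawe-Taylor, M. Anthony, and N. Biggs. Bounding sample size with the Vapnik-Chervonenkis dimension. *Discrete Applied Mathematics*, 42:65–73, 1993.

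[Steinke and Zakynthinou, 2020] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *COLT-20*, 2020. arXiv:2001.09122.

[Valiant, 1984] L. Valiant. A theory of the learnable. *CACM*, 27(11):1134–1142, 1984.

[Vapnik and Chervonenkis, 1971] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.

[Wald, 1947] A. Wald. *Sequential Analysis*. Wiley, 1947.
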